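\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\mc}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathsf E}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf High-dimensional dynamic factor models\\ as sparse vector autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse vector autoregressive (VAR) models and dynamic factor models are the two standard descriptions of high-dimensional time series. Spectral eigenvalues that grow linearly with the dimension are widely read as ruling out the former, and this reading motivates factor-adjusted VAR modelling. We determine how far it is justified. Our main result is a representation theorem: every factor-adjusted VAR with pervasive, zero-free loadings is reproduced, to relative accuracy $\epsilon$ in every direction and at every frequency, by a stable VAR without latent variables in which each series has $O(\epsilon^{-2})$ additional links, lagged or contemporaneous. The bound is free of the dimension, and its order is optimal for every such model. We further show that a bounded-degree network can carry a pervasive factor if and only if it contains an expander of linear size, and that factors can arise at all frequencies from independent innovations. Finally, with $n$ observations and $s$ links per equation, the need for factor adjustment can be tested when $s$ is somewhat below $\sqrt n$, and cannot be tested when it is somewhat above.
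\end{abstract}

\noindent{\it Keywords: vector autoregression, factor model, sparsity, high dimensionality, expander graph}

\section{Introduction}

Vector autoregressive (VAR) models describe a panel of $p$ time series through a network of lagged and contemporaneous links (Barigozzi and Brownlees, 2019). When $p$ is large, their estimation and segmentation usually rest on this network being sparse (Basu and Michailidis, 2015). Dynamic factor models (Forni et al., 2000) instead attribute the dependence to a few shocks that reach all the series. Whether economic data favour a sparse or a dense description is much debated, see Giannone et al.\ (2021).

Cho et al.\ (2024) give the usual argument against sparsity. In a panel of volatilities, the leading eigenvalue of the long-run covariance matrix grows linearly with $p$, and they conclude that a sparse VAR cannot accommodate the data. Following Barigozzi et al.\ (2024), they therefore add a factor-driven component to the sparse VAR, and they assign large changes in the spectrum to that component. The standard theory for sparse VARs does exclude diverging eigenvalues, but through a separate assumption that the spectrum is bounded. This leaves open what sparsity itself excludes.

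A simple example shows that the answer is not obvious. Let $X_{it}=f_t+e_{it}$ with $f_t=af_{t-1}+u_t$, where $|a|<1$ and all shocks are independent with unit variance. Let $P$ be the random walk matrix of a $D$-regular graph whose non-trivial eigenvalues are $O(D^{-1/2})$. Consider the VAR(1) with transition matrix $aP$ and innovation precision matrix $I-P+p^{-1}I$. Its spectral density equals $p|1-ae^{-\iota\omega}|^{-2}$ on the constant vector, and $1+O(D^{-1/2}+p^{-1})$ on its orthogonal complement. It thus matches the factor model in every direction, although each series has only $D$ neighbours.

Networks are known to be able to produce aggregate fluctuations, notably through dominant units or unbalanced linkages (Acemoglu et al., 2012; Chudik and Pesaran, 2013), and Mlikota (2026) relates factors to transmission along a network. We ask which factor models can be reproduced when {\it no} unit has many links, on which networks this happens, and whether the data can reveal the difference. Our contributions are as follows.

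\paragraph{Generality of sparse VAR models.}
The example extends to every factor-adjusted VAR with pervasive, zero-free loadings, including those without a static representation. Relative accuracy $\epsilon$ costs $O(\epsilon^{-2})$ additional links per series, whatever the dimension, and no smaller order is possible for any of these models (Theorem~\ref{thm:rep}). The added links are far from unique: two such representations need have none in common.

\paragraph{Origin of strong correlations.}
A bounded-degree network carries a pervasive factor exactly when it contains an expander on a positive fraction of its vertices (Theorem~\ref{thm:net}). Common shocks are not required: there is a bounded-degree VAR(1) with independent innovations and any given number of pervasive factors at all frequencies (Theorem~\ref{thm:iid}).

\paragraph{Limits of testability.}
Since eigenvalues cannot decide between the two descriptions, we ask what can. A test based on linear programming succeeds when the row sparsity $s$ is at most a small multiple of $\sqrt{n/\log(np)}\wedge\sqrt p$. When $s\ge n^{1/2+\eta}$, every test can fail, even though the factor is pervasive (Theorem~\ref{thm:test}).

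\medskip
Section~\ref{sec:model} sets out the two models. Section~\ref{sec:method} describes the construction and the test, and Section~\ref{sec:theory} states the results. Appendix~\ref{sec:comp} discusses related work and Appendix~\ref{sec:pf} contains the proofs.

\paragraph{Notation.}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the maximum absolute column and row sums, and $|\cdot|_r$ for element-wise $\ell_r$-norms. The order $\preceq$ is that of Hermitian matrices, $\one$ is a vector of ones, and $\iota=\sqrt{-1}$. A {\it filter} is a power series with real, absolutely summable matrix coefficients; $|\cdot|_r$ applied to a filter runs over all its coefficients. The lag operator is $L$. We omit the factor $(2\pi)^{-1}$ from spectral densities $\Sigma(\omega)$, whose eigenvalues are $\mu_1(\omega)\ge\dots\ge\mu_p(\omega)$. The constants $c,C>0$ may change between lines. They depend only on the constants in the relevant assumptions, and never on $p$, $n$ or $\epsilon$.

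\section{Sparse and factor-adjusted VAR models}\label{sec:model}

\subsection{Background}

A VAR is specified by a polynomial $\mc A(z)=I-\sum_{\ell\ge1}A_\ell z^\ell$ and a positive definite innovation covariance $\Gamma$. All VARs below are stable, i.e.\ $\mc A(z)$ is invertible for $|z|\le1$, so that
\[
\Sigma(\omega)^{-1}=\mc A(z)^*\,\Gamma^{-1}\mc A(z),\qquad z=e^{-\iota\omega}.
\]
The ordered pair $(i,j)$ is a {\it Granger link} if $A_{\ell,ij}\ne0$ for some $\ell$. The {\it network} of the VAR joins $i\neq j$ if there is a Granger link in either direction or if $(\Gamma^{-1})_{ij}\ne0$. The {\it degree} of the VAR is the maximum degree of this graph. Small degree thus means row and column sparsity of both the lagged and the contemporaneous links.

We call two stationary processes {\it $\epsilon$-equivalent} if
\begin{equation}\label{eq:equiv}
e^{-\epsilon}\,\Sigma(\omega)\preceq\wt\Sigma(\omega)\preceq e^{\epsilon}\,\Sigma(\omega)\quad\text{for all }\omega.
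\end{equation}
Every linear functional of the path then has the same variance under both, up to a factor $e^{\epsilon}$. The same holds for every eigenvalue of the covariance and spectral density matrices of every sub-panel. Also, the best linear forecast under one model, of any portfolio at any horizon, has mean squared error within a factor $e^{2\epsilon}$ of the optimum under the other.

\subsection{Model}

The factor-adjusted VAR model, which describes each stationary segment in Cho et al.\ (2024), is
\begin{equation}\label{eq:model}
X_t=\chi_t+\xi_t,\qquad \chi_t=\mc B(L)u_t=\sum_{\ell\ge0}B_\ell u_{t-\ell},\qquad \mc A_\xi(L)\xi_t=e_t .
\end{equation}
Here $u_t\in\mathbb R^q$, $q\ge1$, and $e_t\in\mathbb R^p$ are mutually uncorrelated white noises with covariances $I$ and $\Gamma_\xi$, and $\xi_t$ is a VAR of order $d$. The spectral density of $X_t$ is $\Sigma_x=\mc B\mc B^*+\Sigma_\xi$.

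\subsection{Assumptions}

We fix $q$, $d$, $\Xi\ge1$ and $\varsigma>2$.

\begin{assum}\label{a:idio}
(i) $\Xi^{-1}I\preceq\Gamma_\xi\preceq\Xi I$ and $\|\Gamma_\xi^{-1}\|_1\le\Xi$.
(ii) $\mc A_\xi(z)^{-1}=\sum_{\ell\ge0}\Psi_\ell z^\ell$ with $\|\Psi_\ell\|_1\vee\|\Psi_\ell\|_\infty\le\Xi(1+\ell)^{-\varsigma}$.
\end{assum}

\begin{assum}\label{a:common}
(i) $|B_{\ell,i\cdot}|_2\le\Xi(1+\ell)^{-\varsigma}$ for all $i$ and $\ell$.
(ii) $\mc B(z)^*\mc B(z)\succeq\Xi^{-1}p\,I$ for all $|z|\le1$.
\end{assum}

These are Assumptions~2.2, 2.3 and~4.3 of Cho et al.\ (2024) in the form we need, with two additions. One is the bound on $\|\Gamma_\xi^{-1}\|_1$, which is automatic when $\xi_t$ has bounded degree. The other is that pervasiveness holds uniformly on the disc rather than on the circle, which we refer to as the loadings being zero-free. It says that the common shocks are recoverable from present and past cross-sectional averages. It holds for static models with strong loadings and invertible factor dynamics, and tall rational filters generically have no zeros (Forni et al., 2015).

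Our starting point is the exact autoregression of $X_t$. Call a $p\times p$ matrix $R$ {\it $K$-flat} if
\[
R_{ij}=p^{-1}\sum_m x_{im}y_{jm}\quad\text{for sequences $x_i,y_j$ with}\quad\max_i|x_i|_2\,\max_j|y_j|_2\le K .
\]

\begin{prop}\label{prop:exact}
Under Assumptions~\ref{a:idio}--\ref{a:common}, the innovation of $X_t$ is $\mc A_x(L)X_t$ and has covariance $\Gamma_x$, where $\mc A_x=\mc A_\xi-\mc R$ and $\Gamma_x^{-1}=\Gamma_\xi^{-1}-S$ satisfy the following.
\begin{itemize}
\item[(a)] $\mc R$ is a filter with $\mc R(0)=0$. For $|z|\le1$, $\mc R(z)$ is $C$-flat and $\mc A_x(z)$ is invertible.
\item[(b)] $S$ is $C$-flat, and $\Gamma_\xi\preceq\Gamma_x-B_0B_0^\top\preceq CI$.
\item[(c)] There is a $q\times p$ filter $\mc W$ with $\mc W\mc B=I$ and $\sum_{\ell\ge k}|W_{\ell,\cdot j}|_2\le Cp^{-1}(1+k)^{-1/2}$ for all $j$ and $k$.
\end{itemize}
\end{prop}

The factors therefore enter the autoregression through entries of size $O(1/p)$. These cannot be thresholded away, since doing so returns the model for $\xi_t$.

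\section{Methodology}\label{sec:method}

We replace $\mc R$ and $S$ by sparse matrices. A small error in spectral norm is not enough, because the factors amplify it by $\sqrt p$. We therefore make the errors vanish {\it exactly} on the loadings, at all frequencies, and we do so with one-sided filters.

\subsection{Stage~1: Grouping the variables}

We first divide the panel into groups of bounded size, such that the common components of each group determine the common shocks.

\begin{prop}\label{prop:group}
Under Assumptions~\ref{a:idio}--\ref{a:common}, there are a constant $M$ and a partition of $\{1,\dots,p\}$ into $N=\lceil p/M\rceil$ groups of size at most $M$, with the following property. If $\mc B_g$ collects the rows of $\mc B$ in group $g$, then some filter $\mc V_g$ satisfies $\mc V_g\mc B_g=I$ and $\sup_{|z|\le1}\|\mc V_g(z)\|\le C$.
\end{prop}

\subsection{Stage~2: Linking the groups}

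Marcus et al.\ (2018) prove that $D$-regular bipartite Ramanujan multigraphs on $2N$ vertices exist for all $N$ and $D\ge3$. Dividing the biadjacency matrix by $D$ gives a doubly stochastic $N\times N$ matrix $P$, with at most $D$ non-zero entries in each row and column, such that
\begin{equation}\label{eq:P}
\|P-\Pi\|\le\lambda:=2D^{-1/2},\qquad\Pi=N^{-1}\one\one^\top .
\end{equation}
For a matrix $R$ with blocks $R_{gh}$ indexed by the groups, let $R^P$ have the blocks $NP_{gh}R_{gh}$.

The matrix $\mc R^P$ is sparse, but it makes the error $r=(\mc R^P-\mc R)\mc B$ on the loadings. Each group removes its block $r_g$ of this error with the help of the groups linked to it. That is, we set
\begin{equation}\label{eq:Rt}
\wt{\mc R}_{gh}=P_{gh}\,(N\mc R_{gh}-r_g\mc V_h),\qquad\wt{\mc A}=\mc A_\xi-\wt{\mc R},
\end{equation}
and finally truncate $\wt{\mc R}$ at a finite lag.

The replacement $\wt S$ for $S$ must also be symmetric. We change basis within each group so that the columns of $B_0$ become indicator vectors. It then suffices to preserve the row and column sums of certain submatrices, which Lemma~\ref{lem:sums} achieves. The innovation precision matrix of the new VAR is $\Gamma_\xi^{-1}-\wt S$.

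\subsection{Testing the need for factor adjustment}\label{sec:test}

Given $X_1,\dots,X_n$, let $\wh\Phi(h)=(n-h)^{-1}\sum_{t>h}X_tX_{t-h}^\top=\wh\Phi(-h)^\top$ and $\vartheta=\sqrt{\log(np)/n}$. We apply the $\ell_1$-regularised Yule--Walker estimator used by Cho et al.\ (2024) to the {\it unadjusted} data, with additional lags in the constraint. Specifically, we minimise the $\ell_1$-norm of each row of $[A_1,\dots,A_d]$ subject to
\begin{equation}\label{eq:yw}
\Big|\wh\Phi(h)-\sum_{\ell=1}^dA_\ell\wh\Phi(h-\ell)\Big|_\infty\le C_1\vartheta,\qquad1\le h\le\lceil\sqrt n\rceil+d .
\end{equation}
The sparse VAR is accepted if a solution exists, each of its rows has $\ell_1$-norm at most $\Xi$, and each row has $\ell_1$-norm at most $C_2s\vartheta$ outside its $s$ largest entries.

\section{Theoretical properties}\label{sec:theory}

\subsection{Sparse representation of factor-adjusted VAR models}

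\begin{thm}\label{thm:rep}
Suppose that Assumptions~\ref{a:idio}--\ref{a:common} hold and that $\xi_t$ has degree $s$. Let $0<\epsilon\le1$.
\begin{itemize}
\item[(a)] $X_t$ is $\epsilon$-equivalent to a stable VAR of finite order and of degree at most $s+C\epsilon^{-2}$. If moreover $|B_{\ell,i\cdot}|_2\le\Xi\varrho^\ell$ for a fixed $\varrho<1$, the order can be taken to be at most $C\log(2p/\epsilon)$.
\item[(b)] Every VAR that is $\epsilon$-equivalent to $X_t$ has degree at least $c\,(\epsilon^{-2}\wedge p)-s-1$.
\item[(c)] If $p\ge C\epsilon^{-4}$, there are two VARs as in (a) whose only shared Granger links are links of $\xi_t$.
\end{itemize}
\end{thm}

\begin{rem}
For bounded $s$, a degree that diverges arbitrarily slowly reproduces all $p$ spectral eigenvalues with vanishing relative error. No pattern of their growth that is compatible with our assumptions is therefore evidence against sparsity. Part~(c) gives a different reason for factor adjustment. Without it, equally accurate sparse descriptions may disagree on every link outside the idiosyncratic network. This is a population counterpart of the uncertainty about sparse specifications reported by Giannone et al.\ (2021).
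\end{rem}

\subsection{Networks that carry a factor}

We say that a sequence of VARs {\it has $q$ factors at frequency $\omega$} if, for all large $p$,
\begin{equation}\label{eq:factor}
\mu_q(\omega)\ge cp,\qquad c\le\mu_p(\omega)\le\mu_{q+1}(\omega)\le C,\qquad\max_i\Sigma_{ii}(\omega)\le C .
\end{equation}
The edge expansion of a graph is the minimum, over non-empty sets containing at most half of its vertices, of the number of edges leaving the set divided by the size of the set.

\begin{thm}\label{thm:net}
Let $\mc N_p$ be graphs on $p$ vertices with uniformly bounded degree, and consider VARs whose networks are contained in $\mc N_p$. The following are equivalent.
\begin{itemize}
\item[(a)] For some fixed $q\ge1$, some sequence of such VARs has $q$ factors at some frequency.
\item[(b)] Some sequence of such VARs has one factor at every frequency.
\item[(c)] Some sequence of such VARs, of order one and with $\Gamma=I$, has one factor at frequency zero.
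\item[(d)] For some $c>0$ and all large $p$, $\mc N_p$ has a subgraph with at least $cp$ vertices and edge expansion at least $c$.
\end{itemize}
\end{thm}

Statement~(c) describes the behaviour in Figure~1(a) of Cho et al.\ (2024). Their inference from that figure is thus valid for banded, lattice and planar networks of bounded degree, none of which satisfies~(d). It is not valid for random regular networks of degree at least three, which satisfy~(d) with probability tending to one.

\subsection{Factors from independent innovations}

The VAR in Theorem~\ref{thm:rep} has a sparse $\Gamma^{-1}$, but $\Gamma$ itself has diverging eigenvalues. The next result shows that these are needed for equivalence to~\eqref{eq:model}, but not for the presence of factors.

\begin{thm}\label{thm:iid}
\begin{itemize}
\item[(a)] For all $p>q\ge1$, there is a VAR(1) with $\Gamma=I$, non-negative coefficients and degree at most $48$, such that for every $\omega$,
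\[
\mu_q(\omega)\ge\frac p{3q},\qquad\frac16\le\mu_p(\omega)\le\mu_{q+1}(\omega)\le12,\qquad\max_i\Sigma_{ii}(\omega)\le24 .
\]
\item[(b)] If a VAR has $\|\Gamma\|\vee\sum_\ell\|A_\ell\|\le\Xi$, its $h$-step forecast error covariance has norm at most $h\,\Xi^{2h-1}$. It can be $\epsilon$-equivalent to a process satisfying Assumptions~\ref{a:idio}--\ref{a:common} only if $\epsilon\ge\log(p/\Xi^2)$.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:break}
(i) By (b), cross-sectional averages in such a VAR can be forecast with vanishing error $c\log p$ steps ahead. This order is sharp, since the process in (a) is uncorrelated at lags beyond $\log_2(p+1)$.

(ii) In (a), changing a {\it single} coefficient changes $\Sigma(0)$ by at least $p/q$ in spectral norm (Appendix~\ref{pf:iid}). Changes of this size are the target of Stage~1 of Cho et al.\ (2024). A break that appears pervasive may therefore be confined to one equation.
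\end{rem}

\subsection{Consistency and limits of testing}

We now take all processes to be Gaussian, and restrict only the Granger links. Let $\mc H_0(s)$ contain the VARs of order $d\ge1$ with $\Sigma(\omega)\succeq\Xi^{-1}I$ and $\max_i\Sigma_{ii}(\omega)\le\Xi$ for all $\omega$, in which each row of $[A_1,\dots,A_d]$ has at most $s$ non-zero entries and $\ell_1$-norm at most $\Xi$. Let $\mc H_1(s)$ contain the models~\eqref{eq:model} that satisfy Assumptions~\ref{a:idio}--\ref{a:common}, have at most $s$ non-zero coefficients in each equation for $\xi_t$, and obey
\begin{equation}\label{eq:sep}
\frac1p\sum_{\ell\ge1}|F_\ell|_2^2\ge\Xi^{-1},\qquad\text{where }\ \mc F(z)=\sum_{\ell\ge0}F_\ell z^\ell=\mc A_\xi(z)\mc B(z).
\end{equation}
Some such condition is needed: if the left-hand side is zero, $X_t$ is itself a VAR with polynomial $\mc A_\xi$.

\begin{thm}\label{thm:test}
\begin{itemize}
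\item[(a)] There are constants $C_1,C_2,c>0$ such that, if $1\le s\le c\,(\sqrt{n/\log(np)}\wedge\sqrt p)$, the test of Section~\ref{sec:test} errs with probability at most $(np)^{-1}$, uniformly over $\mc H_0(s)$ and $\mc H_1(s)$.
\item[(b)] Let $q=1$ and $\eta>0$, and let $\Xi$ be large enough in terms of $\eta$ and $\varsigma$. Suppose that $n\to\infty$, $n^{1/2+\eta}\le s\le\sqrt p$ and $s/\log p\to\infty$. Then for every test, the maximal error probabilities over $\mc H_0(s)$ and $\mc H_1(s)$ sum to at least $1-o(1)$.
\end{itemize}
\end{thm}

The range in (b) includes sequences with $s\log(p)/n\to0$, which are sparse by the usual standard. In the models used for the proof, the factor accounts for about half of the variance. The two parts identify the critical exponent $1/2$; we do not determine the threshold more finely.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
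Acemoglu, D., Carvalho, V., Ozdaglar, A. and Tahbaz-Salehi, A. (2012). The network origins of aggregate fluctuations. {\it Econometrica}, 80.

Barigozzi, M. and Brownlees, C. (2019). NETS: Network estimation for time series. {\it J. Appl. Econometrics}, 34.

Barigozzi, M., Cho, H. and Owens, D. (2024). FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. {\it J. Bus. Econom. Statist.}, 42.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. {\it Ann. Statist.}, 43.

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.}, 41.

B\"ottcher, A. and Silbermann, B. (1999). {\it Introduction to Large Truncated Toeplitz Matrices}. Springer.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. {\it Ann. Statist.}, 45.

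Chandrasekaran, V., Parrilo, P. and Willsky, A. (2012). Latent variable graphical model selection via convex optimization. {\it Ann. Statist.}, 40.

Cho, H., Maeng, H., Eckley, I. A. and Fearnhead, P. (2024). High-dimensional time series segmentation via factor-adjusted vector autoregressive modelling. {\it J. Amer. Statist. Assoc.}, 119. arXiv:2204.02724.

Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S. and Wang, J. (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. {\it Proc. FOCS}.

Chudik, A. and Pesaran, M. H. (2013). Econometric analysis of high dimensional VARs featuring a dominant unit. {\it Econometric Rev.}, 32.

Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? {\it J. Amer. Statist. Assoc.}, 119.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: Identification and estimation. {\it Rev. Econ. Stat.}, 82.

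Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: One-sided representations. {\it J. Econometrics}, 185.

Giannone, D., Lenza, M. and Primiceri, G. (2021). Economic predictions with big data: The illusion of sparsity. {\it Econometrica}, 89.

Krivelevich, M. (2019). Expanders: how to find them, and what to find in them. {\it Surveys in Combinatorics 2019}.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}, 113.

Makur, A., Mossel, E. and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. {\it IEEE Trans. Inform. Theory}, 66.

Marcus, A., Spielman, D. and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. {\it SIAM J. Comput.}, 47.

Mlikota, M. (2026). Factors as transmission patterns. arXiv:2612.03805.

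Treil, S. and Wick, B. (2005). The matrix-valued $H^p$ corona problem in the disk and polydisk. {\it J. Funct. Anal.}, 226.
\par}

\appendix
\numberwithin{equation}{section}

\section{Comparison with existing results}\label{sec:comp}

The closest representation result is that of Forni et al.\ (2015). For generic rational loadings, the {\it unobserved} component $\chi_t$ obeys a block-diagonal singular VAR. Applied to $X_t$, that filter leaves a serially correlated idiosyncratic remainder, so it does not give a VAR for the observations. Stage~1 is a quantitative version of their use of small blocks.

The approximation of a dense graph Laplacian by a sparse one in the order $\preceq$ is known as spectral sparsification (Batson et al., 2012), and Chu et al.\ (2018) give versions preserving vertex degrees. This is the source of the idea behind Stage~2, and it essentially covers one static factor in serially independent data. The lower bound in Theorem~\ref{thm:rep} is of Alon--Boppana type. What the time series setting additionally requires is one network for all frequencies, exactness on a frequency-dependent subspace, and a one-sided, stable solution.

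Chandrasekaran et al.\ (2012) give sufficient conditions for separating the sparse and low-rank parts of a precision matrix, and Fan et al.\ (2024) test the adequacy of sparse regression against a factor-augmented alternative. Theorem~\ref{thm:test}(b) is an impossibility result for a problem of this kind. Its proof uses moment matching (Lepski et al., 1999), and the sparsity level $\sqrt n$ is familiar from inference in regression (Cai and Guo, 2017).

The extraction of an expander in the proof of Theorem~\ref{thm:net} is standard (Krivelevich, 2019). Theorem~\ref{thm:iid} combines layered expanders, used for broadcasting by Makur et al.\ (2020), with the splitting of singular values of Toeplitz matrices (B\"ottcher and Silbermann, 1999).

\section{Proofs}\label{sec:pf}

\subsection{Preliminary lemmas}

The first lemma is the matrix corona theorem of Fuhrmann and Vasyunin, see Treil and Wick (2005).

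\begin{lem}\label{lem:corona}
Let $\mc F$ be an analytic $p\times q$ matrix function on the open unit disc with $\delta I\preceq\mc F^*\mc F\preceq I$ for some $\delta>0$. Then $\mc F$ has an analytic left inverse whose norm is bounded on the disc by a constant depending only on $q$ and $\delta$.
\end{lem}

\begin{lem}\label{lem:flat}
Let $R$ be $K$-flat, let the $N\le p$ groups have size at most $M$, and let $P$ be as in~\eqref{eq:P}. Then $\|R^P-R\|\le KM\lambda$, and all rows and columns of $R$ and $R^P$ have $\ell_1$-norm at most $KM$.
\end{lem}

\begin{proof}
For unit vectors $a,b$, put $\alpha_{gm}=\sum_{i\in g}a_ix_{im}$ and $\beta_{hm}=\sum_{j\in h}b_jy_{jm}$. By Cauchy--Schwarz, $|\alpha|_2|\beta|_2\le KM$. Hence
\[
|a^\top(R^P-R)b|=\frac Np\Big|\sum_m\alpha_{\cdot m}^\top(P-\Pi)\beta_{\cdot m}\Big|\le KM\lambda .
\]
The second claim follows from $|R_{ij}|\le K/p$ and $|R^P_{ij}|\le KP_{gh}$ for $i\in g$, $j\in h$.
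\end{proof}

\begin{lem}\label{lem:sums}
Let $R$ be a real, $K$-flat $N\times N$ matrix. There is a matrix $\wt R$ with the same row and column sums as $R$, with at most $6D$ non-zero entries in each row and column, and with $\|\wt R-R\|\le CK\lambda$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:flat} with singleton groups. The vectors $(R^P-R)\one$ and $(R^P-R)^\top\one$ have a common mean $\mu$ with $|\mu|\le K\lambda$. Let $\rho$ and $\sigma$ be their centred versions. Both have $\ell_\infty$-norm at most $4K$ and $\ell_2$-norm at most $K\lambda\sqrt N$.

Order the entries of $\rho$ so that all partial sums $t_k$ satisfy $|t_k|\le4K$. This is done by choosing next an entry whose sign is opposite to that of the current sum, whenever that sum is non-zero. In this order, define $Z_\rho$ by $(Z_\rho)_{kk}=t_k$ and $(Z_\rho)_{k+1,k}=-t_k$ for $k<N$, with zeros elsewhere. Then $Z_\rho\one=\rho$, $\one^\top Z_\rho=0$ and $\|Z_\rho\|\le8K$, so
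\[
\|Z_\rho P\|\le\lambda\|Z_\rho\|+\|Z_\rho\Pi\|\le9K\lambda .
\]
Define $Z_\sigma$ likewise. The matrix $\wt R=R^P-\mu I-Z_\rho P-(Z_\sigma P)^\top$ has the stated properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

The coefficients of $\mc A_\xi$ are polynomials in $\Psi_1,\dots,\Psi_d$, so their row and column sums are bounded. Thus $\mc A_\xi$ and its inverse are bounded on the closed disc, and $cI\preceq\Sigma_\xi\preceq CI$. The filter $\mc F=\mc A_\xi\mc B$ satisfies $F_0=B_0$, $|F_{\ell,i\cdot}|_2\le C(1+\ell)^{-\varsigma}$, and $cpI\preceq\mc F^*\mc F\preceq CpI$ on the disc. The process $Y_t=\mc A_\xi(L)X_t=\mc F(L)u_t+e_t$ has the same past and the same innovation as $X_t$.

Stack the past as $\mathbf y=(Y_{t-m})_{m\ge1}$, and likewise $\mathbf u$ and $\mathbf e$. Then $\mathbf y=T\mathbf u+\mathbf e$, where $T$ is the upper triangular Toeplitz operator with blocks $T_{hm}=F_{m-h}$. The upper triangular Toeplitz operator of the left inverse from Lemma~\ref{lem:corona} is a left inverse of $T$, with norm at most $C/\sqrt p$. Write $\Omega=\Gamma_\xi^{-1}$, acting blockwise, and set
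\[
G=T^\top\Omega T,\qquad Q_\tau=(\tau I+G)^{-1}\quad(\tau=0,1).
\]
Then $G\succeq cpI$ and $\|Q_\tau\|\le C/p$.

Let $\Lambda=\diag(m)_{m\ge1}$ and $\Lambda_k=\diag(m\wedge k)_{m\ge1}$. The commutator satisfies $\|[\Lambda_k,T]\|\le\sum_\ell\ell\|F_\ell\|\le C\sqrt p$, since $\varsigma>2$. Hence $\|[\Lambda_k,G]\|\le Cp$, and $[\Lambda_k,Q_\tau]=-Q_\tau[\Lambda_k,G]Q_\tau$ has norm at most $C/p$. Letting $k\to\infty$,
\begin{equation}\label{eq:weight}
|\Lambda Q_\tau x|_2\le Cp^{-1}|\Lambda x|_2 .
\end{equation}

We have $Y_t=B_0u_t+e_t+H\mathbf u$ with $H=[F_1,F_2,\dots]$. The vector $\mathbf u-Q_1T^\top\Omega\mathbf y=Q_1(\mathbf u-T^\top\Omega\mathbf e)$ is uncorrelated with $\mathbf y$ and has covariance $Q_1$. The best linear predictor of $Y_t$ is therefore $HQ_1T^\top\Omega\mathbf y$, which gives
\[
\Gamma_x=\Gamma_\xi+B_0B_0^\top+HQ_1H^\top,\qquad\mc R(z)=HQ_1E(z).
\]
Here $E(z)$ stacks the $q\times p$ blocks
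\[
E_m(z)=\sum_{h=1}^mz^hF_{m-h}^\top\,\Omega\,\mc A_\xi(z),\qquad m\ge1 .
\]
Each $E_m$ is a polynomial of degree at most $m+d$ that vanishes at zero. Since $\|\Omega\|_1\le\Xi$, each of its columns has $|\cdot|_1$-norm at most $C$.

(a) Take $x_i=p\Lambda Q_1H_{i\cdot}^\top$, and let $y_j$ be the $j$th column of $\Lambda^{-1}E(z)$. By~\eqref{eq:weight} and $\sum m^{-2}<\infty$, both are bounded in $\ell_2$. This proves flatness, and the same bounds show that the coefficients of $\mc R$ are summable. Since $X_t$ is purely non-deterministic, its Wold representation supplies an inverse of $\mc A_x$ on the open disc. On the circle, invertibility follows from $\mc A_x\Sigma_x\mc A_x^*=\Gamma_x$.

(b) The bounds on $\Gamma_x$ follow from $\|H\|^2\le Cp$. Put $U=[B_0,\,HQ_1^{1/2}]$. Woodbury's identity gives $S=\Omega U(I+U^\top\Omega U)^{-1}U^\top\Omega\succeq0$. With $v$ the $i$th column of $U^\top\Omega$,
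\[
S_{ii}=\sup_{a\neq0}\frac{(v^\top a)^2}{|a|_2^2+a^\top U^\top\Omega Ua}.
\]
Split $v$ and $a$ according to the two blocks of $U$. Then $|v_1|_2\le C$ and $|v_2|_2\le C/\sqrt p$, while Assumption~\ref{a:common}(ii) at $z=0$ gives
\[
\sqrt p\,|a_1|_2\le C|B_0a_1|_2\le C(|Ua|_2+|a_2|_2).
\]
Hence $S_{ii}\le C/p$. The rows of $(pS)^{1/2}$ then show that $S$ is $C$-flat.

(c) Let $\mc W(z)=z^{-1}\sum_m(Q_0)_{1m}E_m(z)$. The first block row of $Q_0T^\top\Omega T=I$ states that $\mc W\mc B=I$. By~\eqref{eq:weight}, the symmetry of $Q_0$ and Cauchy--Schwarz, $\sum_{m\ge k}\|(Q_0)_{1m}\|\le Cp^{-1}k^{-1/2}$. The tail bound follows because $E_m$ has degree at most $m+d$. \qed

\subsection{Proof of Proposition~\ref{prop:group}}

Consider the $q\times q$ filters $\phi_j=p\,\mc W_{\cdot j}\mc B_{j\cdot}$, whose average over $j$ is $I$. By Proposition~\ref{prop:exact}(c), the norms of their coefficients from lag $k$ onwards sum to at most $C(1+k)^{-1/2}$. They therefore lie in a fixed set that is totally bounded for the supremum norm on the disc. Divide the indices into $\nu\le C$ types, such that filters of the same type differ by at most $1/8$.

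List the indices type by type, and deal them cyclically into $N=\lceil p/M\rceil$ groups. Put $\mc G_g=(N/p)\sum_{j\in g}\phi_j$, whose average over $g$ is $I$. If $p\le M$ then $N=1$ and $\mc G_1=I$. Otherwise $N/p\le2/M$. The members of any two groups can be paired by type with at most $\nu$ left over, so
\[
\|\mc G_g(z)-\mc G_h(z)\|\le\frac2M\Big(\frac M8+C\nu\Big)\le\frac12
\]
for a large enough constant $M$. In both cases $\|\mc G_g-I\|\le1/2$ on the closed disc, and $\mc G_g^{-1}$ is a filter by Wiener's lemma. Take $\mc V_g=N\mc G_g^{-1}[\mc W_{\cdot j}]_{j\in g}$. \qed

\subsection{Proof of Theorem~\ref{thm:rep}}

\begin{proof}[Proof of (a)]
{\it Transition matrices.} All bounds here are uniform over $|z|\le1$. By Lemma~\ref{lem:flat}, $\|\mc R^P-\mc R\|\le C\lambda$, $\max_g\|r_g\|\le C$ and $\|r\|\le C\lambda\sqrt p$. Definition~\eqref{eq:Rt} reads $\wt{\mc R}=\mc R^P-\mc Z$, with
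\[
\mc Z=\diag(r_g)\,(P\otimes I_q)\,\diag(\mc V_h).
\]
Since $\mc V_h\mc B_h=I$ and $P\one=\one$, we have $\mc Z\mc B=r$. Writing $P=(P-\Pi)+\Pi$ gives
\[
\|\mc Z\|\le C\big(\lambda\max_g\|r_g\|+N^{-1/2}\|r\|\big)\le C\lambda .
\]
Thus $\mc E=\wt{\mc A}-\mc A_x=\mc R-\wt{\mc R}$ satisfies $\mc E(0)=0$, $\mc E\mc B=0$ and $\|\mc E\|\le C\lambda$. On the circle $\mc E\Sigma_x\mc E^*=\mc E\Sigma_\xi\mc E^*$, and so
\begin{equation}\label{eq:err1}
\|\mc E\,\Sigma_x^{1/2}\|\le C\lambda .
\end{equation}
Truncate $\wt{\mc R}$ at a lag beyond which the norms of its coefficients sum to at most $\lambda/\sqrt p$. As $\|\Sigma_x\|\le Cp$, the bound~\eqref{eq:err1} persists. Each row and column of $\wt{\mc R}$ has at most $MD$ entries that are not identically zero.

{\it Innovation precision.} Let $\Theta_g=[\mc B_g(0),O_g]$, where the columns of $O_g$ are an orthonormal basis of the orthogonal complement of the range of $\mc B_g(0)$. Since $\mc V_g(0)\mc B_g(0)=I$, the matrix $\Theta=\diag(\Theta_g)$ and its inverse are bounded. The $a$th column of $J=\Theta^{-1}B_0$ is the indicator of the $a$th positions of all the groups. The matrix $S'=\Theta^\top S\Theta$ is $C$-flat, because the groups have bounded size.

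Pad every group to size $M$ with zero rows and columns. For each pair of positions $a,b\le M$, apply Lemma~\ref{lem:sums} to the corresponding $N\times N$ submatrix of $S'$. Reassemble the results, take the symmetric part, and delete the padding. We obtain a symmetric $\wt S'$ with $\|\wt S'-S'\|\le C\lambda$ and at most $CD$ non-zero entries per row. Row and column sums were preserved in every submatrix, and $J$ vanishes on the padding, so $(\wt S'-S')J=0$.

Hence $\wt S=\Theta^{-\top}\wt S'\Theta^{-1}$ has at most $CD$ non-zero entries per row, and satisfies $\|\wt S-S\|\le C\lambda$ and $(\wt S-S)B_0=0$. By Proposition~\ref{prop:exact}(b), the compression of $\Gamma_x$ to the orthogonal complement of the range of $B_0$ is bounded. Therefore $\wt\Omega=\Gamma_\xi^{-1}-\wt S$ satisfies
\begin{equation}\label{eq:err2}
\|\Gamma_x^{1/2}\wt\Omega\,\Gamma_x^{1/2}-I\|\le C\lambda .
\end{equation}

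{\it Equivalence and stability.} Let $D=\lceil C\epsilon^{-2}\rceil$ with $C$ large, so that $\wt\Omega$ is positive definite. On the circle, $\Gamma_x^{-1/2}\mc A_x\Sigma_x^{1/2}$ is unitary. By~\eqref{eq:err1} and $\Gamma_x\succeq cI$, the matrix $\Gamma_x^{-1/2}(\mc A_x+t\mc E)\Sigma_x^{1/2}$ lies within $C\lambda<1$ of it for all $t\in[0,1]$. So $\det(\mc A_x+t\mc E)$ never vanishes on the circle. By the argument principle, $\det\wt{\mc A}$ has as many zeros in the disc as $\det\mc A_x$, namely none. Combining the case $t=1$ with~\eqref{eq:err2},
\[
\|\Sigma_x^{1/2}\wt{\mc A}^*\,\wt\Omega\,\wt{\mc A}\,\Sigma_x^{1/2}-I\|\le C\lambda\le\epsilon/2 .
\]
This gives~\eqref{eq:equiv} for the VAR $(\wt{\mc A},\wt\Omega^{-1})$, whose degree is at most $s+CD$.

{\it Order.} Under geometric decay, the blocks of $G$ satisfy $\|G_{hm}\|\le Cp\varrho^{|h-m|}$. Redefine $\Lambda_k=\diag(e^{a(m\wedge k)})$. For a small constant $a>0$ we have $\|\Lambda_kG\Lambda_k^{-1}-G\|\le Cap$, and a Neumann series gives $\|\Lambda_kQ_\tau\Lambda_k^{-1}\|\le C/p$. The $m$th blocks of $Q_1H_{i\cdot}^\top$ and of the first block row of $Q_0$ are thus bounded by $Ce^{-am}/p$. It follows that the entries of $p\mc R$, $p\mc W$ and $\mc B$ are analytic and bounded on $|z|\le e^{a/2}$. By Cauchy's estimate, $\|\mc G_g-I\|\le3/4$ on some disc $|z|\le1+c$. There $\|\wt{\mc R}_{gh}\|\le CP_{gh}$, and so $\|\wt{\mc R}\|\le C$. Its $\ell$th coefficient is at most $C(1+c)^{-\ell}$ in norm, and truncation at lag $C\log(2p/\epsilon)$ suffices.
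\end{proof}

\begin{proof}[Proof of (b)]
Let the VAR have degree $\wt s$ and innovation covariance $\wt\Gamma$. For each vector $w$, the quantity $w^\top\wt\Gamma w$ is an infimum of forecast error variances, and so is $w^\top\Gamma_xw$. Hence~\eqref{eq:equiv} gives $e^{-\epsilon}\Gamma_x\preceq\wt\Gamma\preceq e^\epsilon\Gamma_x$, and therefore $\|\wt\Gamma^{-1}-\Gamma_x^{-1}\|\le C\epsilon$.

The symmetric matrix $\wt S=\Gamma_\xi^{-1}-\wt\Gamma^{-1}$ has at most $k=s+\wt s+1$ non-zero entries per row, and $\|\wt S-S\|\le C\epsilon$. Since $|S|_\infty\le C/p$, Cauchy--Schwarz on the support of each row yields
\[
\|\wt S\|\le\|\wt S\|_\infty\le C\epsilon\sqrt k+Ck/p .
\]
On the other hand $B_0^\top\Gamma_x^{-1}B_0\preceq I$, so a unit vector $x$ in the range of $B_0$ has $x^\top Sx\ge\Xi^{-1}-C/p$. Thus $\Xi^{-1}\le C\epsilon\sqrt k+Ck/p$, which proves the claim.
\end{proof}

\begin{proof}[Proof of (c)]
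The condition on $p$ ensures that $N\ge2D^2$. The support of a column of $P$ meets the supports of at most $D^2\le N/2$ columns. By Hall's theorem, the columns can be permuted to give a matrix $P'$ whose support is disjoint from that of $P$. This matrix also satisfies~\eqref{eq:P}. Use $P$ and $P'$ in~\eqref{eq:Rt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}}

Let $s$ bound the degrees. Each of (b) and (c) implies (a).

Assume (d), and let $\mc L$ be the Laplacian of the subgraph. By Cheeger's inequality, its eigenvalues on the complement of the constant vector lie in $[c,2s]$. Let the series outside the subgraph be independent white noises. On the subgraph, take $\mc A=I$ and $\Gamma^{-1}=\mc L+p^{-1}I$ for (b). For (c), take $\Gamma=I$ and the stable matrix $A_1=(1-p^{-1/2})I-\mc L/(2s)$. In both cases the relevant spectral density has eigenvalue $p$ on the constant vector of the subgraph, and all its other eigenvalues lie in $[c,C]$. This gives~\eqref{eq:factor}.

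Now assume (a), and put $\Omega=\Sigma(\omega)^{-1}=\mc A^*\Gamma^{-1}\mc A$. Then $\|\Omega\|\le C$, and $\Omega_{ij}=0$ unless $i$ and $j$ are within distance three. A unit leading eigenvector $v$ of $\Sigma(\omega)$ satisfies
\[
|v_i|^2\le\Sigma_{ii}/\mu_1\le C/p,\qquad|\Omega v|_2\le C/p .
\]
We claim that, for a small constant $\delta$ and large $p$, the vertices cannot be partitioned into pieces of size at most $\delta p$ with at most $\delta p$ edges between pieces.

Suppose they can. Each piece has mass at most $C\delta$ under the weights $|v_i|^2$. We can therefore merge the pieces into $q+1$ classes, each of mass at least $1/(2q+2)$. Let $\Delta_a$ be the coordinate projection onto class $a$. Column $j$ of $[\Omega,\Delta_a]$ vanishes unless $j$ is within distance three of an edge between pieces, and there are at most $C\delta p$ such $j$. Hence
\[
|\Omega\Delta_av|_2\le|\Omega v|_2+|[\Omega,\Delta_a]v|_2\le C(p^{-1}+\sqrt\delta).
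\]
The $q+1$ vectors $\Delta_av$ are orthogonal with norms bounded below. By the min-max principle, $1/\mu_{q+1}\le C(p^{-1}+\sqrt\delta)$. This contradicts~\eqref{eq:factor} and proves the claim.

Put $h=\delta/(1+\log_2(1/\delta))$. Starting from the whole graph, repeatedly split any piece of size exceeding $\delta p$ whose edge expansion is below $h$, along a cut that witnesses this. Charge the cut edges equally to the vertices on the smaller side. Each charge is at most $h$, and the piece containing the charged vertex is at least halved. A vertex is thus charged at most $1+\log_2(1/\delta)$ times, so at most $\delta p$ edges are cut in total. By the claim, some piece of size exceeding $\delta p$ remains at the end, and its edge expansion is at least $h$. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{pf:iid}

(a) Take layers $0,\dots,k$ of sizes $1,2,\dots,2^k$, and let $p'=2^{k+1}-1$. Let $P_\ell$ satisfy~\eqref{eq:P} with $N=2^\ell$ and $D=16$. The only non-zero blocks of $A$ map layer $\ell$ to layer $\ell+1$, and consist of two copies of $P_\ell$ stacked vertically. Then $A$ is nilpotent, and each vertex has at most $16$ parents and $32$ children.

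Let $f_\ell$ be the normalised indicator of layer $\ell$. The span of the $f_\ell$ and its orthogonal complement are both invariant under $A$. On the complement $\|A\|\le\sqrt2\lambda=2^{-1/2}$, so $\|(I-zA)^{-1}\|\le2+\sqrt2$ there for $|z|=1$. On the span, $Af_\ell=\sqrt2f_{\ell+1}$ for $\ell<k$, so $(I-zA)^{-1}$ has entries $(\sqrt2z)^{\ell-m}$ for $\ell\ge m$ and zero otherwise. Extending this formula to $\ell<m$ produces a matrix of rank one, and alters the matrix by at most $\sum_{j\ge1}2^{-j/2}=1+\sqrt2$ in norm. Therefore
\[
\|(I-zA)^{-1}-b(z)w(z)^\top\|\le2+\sqrt2,\qquad b(z)=\sum_\ell(\sqrt2z)^\ell f_\ell,\quad w(z)=\sum_m(\sqrt2z)^{-m}f_m .
\]
All entries of $b(z)$ have modulus one, and $|w(z)|_2\le\sqrt2$. It follows that $\mu_2\le(2+\sqrt2)^2<12$ and $\Sigma_{ii}\le(2+2\sqrt2)^2<24$. The column of $(I-zA)^{-1}$ belonging to layer zero is exactly $b(z)$, so $\mu_1\ge p'$. Since $\|A\|\le\sqrt2$, all eigenvalues exceed $(1+\sqrt2)^{-2}>1/6$.

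Now take the largest $k$ with $qp'\le p$, so that $p'\ge p/(3q)$. Use $q$ independent copies, and let the remaining series be independent white noises.

For Remark~\ref{rem:break}(ii), give the vertex in layer zero of one copy the own-lag coefficient $1/2$. Its column of $(I-zA)^{-1}$ is multiplied by $(1-z/2)^{-1}$, and no other column changes. Hence $\Sigma(0)$ increases by $3b(1)b(1)^\top$, which has norm $3p'$.

(b) By induction, the $j$th moving average coefficient has norm at most $\Xi^j$, which gives the first claim. For the second, as in the proof of Theorem~\ref{thm:rep}(b), equivalence implies $e^\epsilon\,\Xi\ge\|\Gamma_x\|\ge\|B_0\|^2\ge p/\Xi$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

\begin{proof}[Proof of (a)]
Under both hypotheses each series has a bounded spectral density. Let $\Phi(h)=\E X_tX_{t-h}^\top$. Polarisation, the Hanson--Wright inequality and a union bound give $|\wh\Phi(h)-\Phi(h)|_\infty\le C\vartheta$ at all the lags used, with probability at least $1-(np)^{-1}$. We work on this event. Let $a(z)$ be the $i$th row of the fitted VAR polynomial. Whenever $|a|_1\le1+\Xi$, the constraint~\eqref{eq:yw} implies
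\begin{equation}\label{eq:cal}
|\Cov(a(L)X_t,X_{j,t-h})|\le C\vartheta\quad\text{for all $j$ and }1\le h\le\lceil\sqrt n\rceil+d .
\end{equation}

Under $\mc H_0(s)$, the true row $a^\circ$ is feasible if $C_1$ is large. Thus $|a|_1\le|a^\circ|_1\le1+\Xi$, and $\delta=a-a^\circ$ satisfies $|\delta|_1\le2\sqrt s|\delta|_2$. By~\eqref{eq:cal},
\[
\Xi^{-1}|\delta|_2^2\le\Var(\delta(L)X_t)=\Cov(a(L)X_t,\delta(L)X_t)\le C\vartheta|\delta|_1 .
\]
So $|\delta|_1\le C_2s\vartheta$ for a suitable $C_2$, and the test accepts.

Under $\mc H_1(s)$, suppose that the test accepts. Our assumptions give $|\Phi(h)|_\infty\le C(1+|h|)^{-\varsigma}$, so~\eqref{eq:cal} extends to all $h\ge1$. Put $\phi=a\mc B$ and $\vartheta'=\vartheta+p^{-1/2}$. We have $\mc W(L)X_t=u_t+\mc W(L)\xi_t$, where $|\mc W|_1\le C$ and $\E|\mc W(L)\xi_t|_2^2\le C/p$. Hence
\[
|\phi_h|_2=|\Cov(a(L)X_t,u_{t-h})|_2\le C\vartheta'\quad\text{for all }h\ge1 .
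\]
Let $\delta$ now be $a$ minus the $i$th row of $\mc A_\xi$. Then $\delta(0)=0$, and
\[
\Cov(a(L)X_t,\delta(L)X_t)=\Var(\delta(L)\xi_t)+\sum_{h\ge1}\phi_h(\delta\mc B)_h^\top .
\]
Since $|\delta\mc B|_1\le C|\delta|_1$ and $\Sigma_\xi\succeq cI$, we obtain $|\delta|_2^2\le C\vartheta'|\delta|_1$. Acceptance gives $|\delta|_1\le\sqrt{2s}|\delta|_2+C_2s\vartheta$, and so $|\delta|_1\le Cs\vartheta'$. Thus $F_{h,i\cdot}=\phi_h-(\delta\mc B)_h$ has norm at most $Cs\vartheta'$ for all $h\ge1$. As $\sum_h|F_{h,i\cdot}|_2\le C$ for every $i$, the left-hand side of~\eqref{eq:sep} is at most $Cs\vartheta'$. This is a contradiction if $c$ is small.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\theta=n/s^2\le s^{-4\eta/(1+2\eta)}$, and fix $k\ge2$, depending only on $\eta$, such that $s^2\theta^{k/2}\to0$. Constants in this proof depend only on $k$. Let $N=\lfloor p/2\rfloor$, $\tau=1/(N+1)$ and $r=k\lfloor s/k\rfloor$.

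{\it Two vectors with matching power sums.} Fix distinct reals $x_1,\dots,x_k$ with sum zero. The map $\psi(x)=(\sum_ax_a^m)_{1\le m\le k}$ has a non-singular Jacobian at $x$, by the Vandermonde formula. So there is $\delta\in(0,1]$ such that every point within $\ell_\infty$-distance $\delta$ of $\psi(x)$ equals $\psi(\wt x)$ for some $\wt x$ with $|\wt x-x|_\infty\le1$. Let $\gamma=k/(\delta r)\ge\tau$, and choose $\wt x$ with
\[
\psi_m(\wt x)=\psi_m(x)-\frac kr(N-r)\Big(-\frac\tau\gamma\Big)^m,\qquad1\le m\le k .
\]
This is possible because the last term has modulus at most $\delta$.

Let $b^1\in\mathbb R^N$ have $r/k$ entries equal to each $\gamma x_a$, and zeros elsewhere. Let $b^0$ have $r/k$ entries equal to each $\gamma\wt x_a$, and $-\tau$ elsewhere. Their first $k$ power sums agree. In particular, both sum to zero and they have the same $\ell_2$-norm. The vectors $\beta^1=b^1$ and $\beta^0=b^0+\tau\one$ have at most $s$ non-zero entries, each at most $C/s$ in modulus.

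{\it The models.} Let $u_t$, $\zeta_t\in\mathbb R^N$ and $e_t\in\mathbb R^N$ be independent standard Gaussian white noises. We observe
\[
Z_t=\one u_t+\zeta_t,\qquad Y_{it}=u_{t-1}+b_i^\top\zeta_{t-1}+e_{it}\quad(1\le i\le N),
\]
together with one independent white noise if $p$ is odd. Under prior $j\in\{0,1\}$, the $b_i$ are independent uniform permutations of $b^j$.

Under prior 1, this is model~\eqref{eq:model} with $\Gamma_\xi=I$ and an $s$-sparse transition matrix whose square is zero. The loadings are $1$ on $Z_t$ and $z$ on $Y_t$. Also $\mc F=\mc B$ because $b_i^\top\one=0$, so~\eqref{eq:sep} holds.

Under prior 0, note that $v_t=u_t-\tau\one^\top Z_t$ is a white noise independent of the process $Z$, and that
\[
Y_{it}=(b_i+\tau\one)^\top Z_{t-1}+v_{t-1}+e_{it}.
\]
This is a VAR(1) with $s$-sparse rows and $\Gamma\succeq I$, in which each series is white with bounded variance.

By Chernoff's bound, under either prior every column of the transition matrix has at most $2s$ non-zero entries, with probability at least $1-Ne^{-r/3}\to1$. Its row and column sums are then bounded. For large $\Xi$, prior $j$ therefore gives mass $1-o(1)$ to $\mc H_j(s)$. It remains to show that the two mixtures merge in total variation.

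{\it The distance.} Reveal $(u_t,\zeta_t)_{0\le t\le n}$, and let $\zeta$ be the $n\times N$ matrix with rows $\zeta_0^\top,\dots,\zeta_{n-1}^\top$. The remaining data are $y_i=\zeta b_i+e_i\in\mathbb R^n$, which are conditionally i.i.d.\ over $i$. Take as reference law $y\sim\mc N(0,\sigma^2I)$ independent of $\zeta$, with $\sigma^2=1+|b^0|_2^2$. Let $\mc L_a$ be the likelihood ratio of $(\zeta,y_1)$ when $b_1=a$. For permutations $a,a'$ of $b^0$ or $b^1$, a Gaussian integral under the reference law gives
\[
\E(\mc L_a\mc L_{a'})=g(a^\top a'),\qquad g(x)=(1-x/\sigma^2)^{-n}.
\]
Let $\mc L^j$ be the average of $\mc L_{\pi b^j}$ over permutations $\pi$. Then $\E(\mc L^j\mc L^{j'})=\E\,g(U_{jj'})$, where $U_{jj'}=(b^j)^\top\pi b^{j'}$ with $\pi$ uniform.

The $m$th moment of $U_{jj'}$ is a symmetric polynomial of degree $m$ in each of the two vectors. For $m\le k$ it depends only on their first $k$ power sums, and hence not on $(j,j')$. The Taylor polynomial of $g$ of degree $k$ therefore cancels from $\E(\mc L^0-\mc L^1)^2$.

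To bound the remainder, put $\kappa=s^2/N\le3$, and let $O$ be the number of indices common to the supports of $\beta^j$ and $\pi\beta^{j'}$. Then
\[
|U_{jj'}|\le C/s,\qquad n|U_{jj'}|\le C\theta(O+\kappa),\qquad\mathsf P(O\ge l)\le\kappa^l/l! .
\]
For $|x|\le1/2$ and $1\le m\le k+1$, the remainder of $g$ after its terms of degree below $m$ is at most $C(n|x|)^me^{2n|x|}$. Evaluated at $U_{jj'}$, it has expectation at most $C\theta^m\E[(O+\kappa)^me^{O+\kappa}]\le C\theta^m\kappa$ for large $n$. Taking $m=k+1$ and $m=1$,
\[
\E(\mc L^0-\mc L^1)^2\le C\theta^{k+1}\kappa,\qquad\E(\mc L^0-1)^2\le C\theta\kappa .
\]
Split according to whether $\mc L^0\ge1/2$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\E\big(\sqrt{\mc L^0}-\sqrt{\mc L^1}\big)^2\le2\E(\mc L^0-\mc L^1)^2+2\big\{\E(\mc L^0-\mc L^1)^2\;\E(\mc L^0-1)^2\big\}^{1/2}\le C\theta^{k/2}\kappa .
\]
The left-hand side is the squared Hellinger distance between the two conditional laws of $y_1$, averaged over $\zeta$. This distance is subadditive over the $N$ conditionally independent rows. The squared Hellinger distance between the two mixtures is thus at most $CN\theta^{k/2}\kappa=Cs^2\theta^{k/2}\to0$, which completes the proof.
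\end{proof}

\end{document}
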